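# A SHARP INERTIA THRESHOLD FOR R-SUPERLINEAR CONVERGENCE OF BFGS SEQUENTIAL QUADRATIC PROGRAMMING UNDER A CURVATURE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact Hessians, sequential quadratic programming (SQP) converges superlinearly near a solution whose Lagrange multiplier is unique and satisfies the second-order sufficient condition. We ask how much of this survives when the Hessian is replaced by its BFGS approximation. We assume Lipschitz-continuous second derivatives, unit steps, and uniformly positive curvature of the Lagrangian along the steps. The answer depends on the number $\nu$ of negative eigenvalues of the Hessian of the Lagrangian on the linear span of the critical cone. If $\nu\le1$, the method converges locally and R-superlinearly for every positive definite initial matrix. Strict complementarity, strong second-order sufficiency, and boundedness of the matrices are not assumed. Uniqueness of the multiplier can be dropped if the primal-dual error is known to be $o(k^{-2})$. For $\nu=2$ the result is false: on a quadratic problem in five nonnegative variables, the method converges only linearly from an open set of initial data, although Powell's damping is never triggered and exact line search accepts every step. For $\nu=1$, an example shows that the R-rate cannot be improved to a Q-rate.

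**Key words.** sequential quadratic programming, BFGS update, superlinear convergence, second-order sufficiency, critical cone, Dennis–Moré condition

**AMS subject classifications.** 90C30, 90C53, 90C55, 65K05

## 1. Introduction.

We study the problem

$$
\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le0, \tag{1.1}
$$

where $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^l$, and $g:\mathbf R^n\to\mathbf R^m$ have Lipschitz-continuous second derivatives near a stationary point $\bar x$. Let $L(x,\lambda,\mu)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$, let $(\bar\lambda,\bar\mu)$ be a Lagrange multiplier at $\bar x$, and put

$$
Q=\frac{\partial^2L}{\partial x^2}(\bar x,\bar\lambda,\bar\mu).
$$

The set $A$ of inequalities active at $\bar x$ splits into $A_+=\{i\mid\bar\mu_i>0\}$ and the weakly active set $A_0=A\setminus A_+$. The critical cone is

$$
C=\{\xi\mid h'(\bar x)\xi=0,\ g'_{A_+}(\bar x)\xi=0,\ g'_{A_0}(\bar x)\xi\le0\},
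$$

and the second-order sufficient condition (SOSC) reads

$$
\langle Q\xi,\xi\rangle>0\quad\forall\,\xi\in C\setminus\{0\}. \tag{1.2}
$$

Given $x^k$ and a positive definite matrix $H_k$, quasi-Newton sequential quadratic programming (SQP) takes for $x^{k+1}$ the solution of

$$
\begin{aligned}
&\text{minimize}&&\langle f'(x^k),x-x^k\rangle+\tfrac12\langle H_k(x-x^k),x-x^k\rangle\\
&\text{subject to}&&h(x^k)+h'(x^k)(x-x^k)=0,\quad g(x^k)+g'(x^k)(x-x^k)\le0,
\end{aligned}\tag{1.3}
$$

and for $(\lambda^{k+1},\mu^{k+1})$ any associated multiplier. Set

$$
s^k=x^{k+1}-x^k,\qquad y^k=\frac{\partial L}{\partial x}(x^{k+1},\lambda^{k+1},\mu^{k+1})-\frac{\partial L}{\partial x}(x^{k},\lambda^{k+1},\mu^{k+1}). \tag{1.4}
$$

The method stops if $s^k=0$. Otherwise, the BFGS update is

$$
H_{k+1}=\mathcal U(H_k,s^k,y^k),\qquad \mathcal U(H,s,y)=H-\frac{Hs(Hs)^{\rm T}}{\langle Hs,s\rangle}+\frac{yy^{\rm T}}{\langle y,s\rangle}. \tag{1.5}
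$$

It preserves positive definiteness when $\langle y^k,s^k\rangle>0$. As in Byrd and Nocedal [6], we work with the uniform version of this requirement, the *curvature condition*

$$
\langle y^k,s^k\rangle\ge\gamma\|s^k\|^2, \tag{1.6}
$$

where $\gamma>0$ is fixed.

With exact Hessians in (1.3), SOSC and uniqueness of the multiplier give local quadratic primal-dual convergence (Bonnans [3]). Fernández, Izmailov, and Solodov [10] showed that they also give a primal Q-superlinear rate. For general $H_k$, they proved [10, Theorem 4.1] that if the primal-dual sequence converges and SOSC holds at its limit, then $\{x^k\}$ converges Q-superlinearly if and only if the Dennis–Moré condition

$$
\pi_C\big((Q-H_k)s^k\big)=o(\|s^k\|) \tag{1.7}
$$

holds, where $\pi_C$ is the projection onto $C$. Such characterizations have since been extended and refined [17, 18]. They do not say whether the BFGS matrices actually produce fast convergence under these weak assumptions.

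The classical results for positive definite updates assume more. Han [13] and Boggs, Tolle, and Wang [2] use positive definiteness of $Q$ on the whole space. Byrd, Tapia, and Zhang [7] obtain it, for equality constraints, by augmenting the Lagrangian. The closest result to ours is that of Powell [16]. It gives an R-superlinear rate for convergent sequences of the damped BFGS method, which modifies $y^k$ when $\langle y^k,s^k\rangle<0.2\langle H_ks^k,s^k\rangle$. Powell does not need (1.6), but assumes SOSC, linear independence of the active gradients, strict complementarity, and bounds on the matrices $H_k$.

In all these results, $Q$ is positive definite on the linear span of $C$. SOSC does not imply this, and we define

$$
\nu=\text{the number of negative eigenvalues of the form }\langle Q\,\cdot,\cdot\rangle\text{ on }\operatorname{span}C .
$$

Under SOSC and the curvature condition (1.6), we prove the following.

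- If $\nu\le1$ and the multiplier is unique, the method converges locally and R-superlinearly for every positive definite $H_0$ (Theorem 3.5).
- If $\nu\le1$ and the primal-dual error is $o(k^{-2})$, the primal rate is R-superlinear, with no constraint qualification (Theorem 3.3).
- If $\nu=2$, the rate can be only linear from an open set of initial data, even for a quadratic objective with simple bounds (Theorem 4.1).
- If $\nu=1$, the rate need not be Q-superlinear, so (1.7) can fail (Example 4.1).

The case $\nu=0$ includes convex programs and solutions satisfying strict complementarity or strong second-order sufficiency. The condition $\nu\le1$ follows from SOSC whenever at most two constraints are weakly active (Remark 3.1). We make no claim about sequences that violate (1.6) infinitely often.

Since (1.7) can fail, the positive results cannot be proved by verifying it. Instead, we show that a lack of R-superlinear convergence produces a recurrent BFGS sequence for the model problem of minimizing $\langle Q\xi,\xi\rangle$ over $C$. On the span of the steps of this sequence, the error in the Hessian is positive semidefinite and has rank at most $\nu$. When the rank is one, the update acts as a Lorentz transformation. This yields a strictly monotone quantity, which rules out recurrence.

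For a symmetric operator $H$ we write $H[v]=\langle Hv,v\rangle$, and $H\succeq G$ means that $H-G$ is positive semidefinite. The Frobenius norm is $\|\cdot\|_F$. R-superlinear convergence of $\{x^k\}$ means that $\|x^k-\bar x\|^{1/k}\to0$. The operator $\mathcal U(H,s,y)$ does not change when $s$ and $y$ are multiplied by the same nonzero number. If $H\succeq0$, $H[s]>0$, and $\langle y,s\rangle>0$, then

$$
\mathcal U(H,s,y)[v]=\min_{t\in\mathbf R}H[v+ts]+\frac{\langle y,v\rangle^2}{\langle y,s\rangle}. \tag{1.8}
$$

## 2. The BFGS update for an indefinite Hessian.

In this section $Q$ and $G$ are arbitrary symmetric operators on a Euclidean space $S$.

For a positive definite Hessian, Fletcher [11] showed that the update moves the relative eigenvalues of the approximation monotonically toward one. The first lemma keeps one half of this property for an indefinite Hessian, with a margin that will absorb nonlinear terms.

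**LEMMA 2.1.** *Let $H$ be positive definite, $\|u\|=1$, and $G[u]\ge\gamma>0$. If $H\succeq z(G+\eta I)$ with $z\in(0,1/2]$ and $\eta>0$, then*

$$
\mathcal U(H,u,Gu)\succeq z\big(G+F(\eta)I\big),\qquad F(\eta)=(1/\eta+2/\gamma)^{-1}.
$$

*Proof.* Fix $v$, and let $v'$ minimize $H[\cdot]$ on the line $v+\mathbf Ru$. Put $a=G[u]$, $\tau=\langle Gu,v\rangle/a$, and $t=\langle Gu,v'\rangle/a$. Then $v-\tau u=v'-tu$, and hence $G[v]-a\tau^2=G[v']-at^2$. By (1.8) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\mathcal U(H,u,Gu)[v]-zG[v]&=H[v']-zG[v']+zat^2+(1-z)a\tau^2\\
&\ge z\big(\eta\|v'\|^2+\gamma t^2+\gamma\tau^2\big)\\
&\ge zF(\eta)\big(\|v'\|+|t|+|\tau|\big)^2\ge zF(\eta)\|v\|^2.\qquad\square
\end{aligned}
$$

The next lemma identifies the errors that the update can sustain indefinitely. It adapts the Frobenius norm argument of Broyden, Dennis, and Moré [5] to an indefinite metric, using the product form of the update [4]. The operators $B_k$ may be singular.

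**LEMMA 2.2.** *Let the vectors $u^k$, $k\ge0$, span $S$ and satisfy $Q[u^k]>0$. Suppose that, for some $z>0$ and all $k$,*

$$
B_k\succeq0,\qquad B_k\succeq zQ,\qquad B_{k+1}=\mathcal U(B_k,u^k,Qu^k).
$$

*If $B_{k_j}\to B_0$ for some $k_j\to\infty$, then each $B_k-Q$ is positive semidefinite, and its rank is the number of negative eigenvalues of $Q$.*

*Proof.* Let $v\in\ker Q$. Then

$$
B_{k+1}v=B_kv-\frac{\langle B_ku^k,v\rangle}{B_k[u^k]}B_ku^k .
$$

Thus $B_k[v]$ is nonincreasing. Since $B_{k_j}\to B_0$, it is constant. It follows that $\langle B_kv,u^k\rangle=0$ and $B_kv=B_0v$ for all $k$. The vectors $u^k$ span $S$, so $B_kv=0$. Projecting onto $(\ker Q)^\perp$, we may therefore assume that $Q$ is nonsingular.

Write $B_0=R_0^{\rm T}R_0$, where $R_0:S\to\mathbf R^r$ is surjective, and define

$$
a^k=\frac{R_ku^k}{\|R_ku^k\|},\qquad P_k=I-a^k(a^k)^{\rm T},\qquad R_{k+1}=P_kR_k+\frac{a^k(Qu^k)^{\rm T}}{\sqrt{Q[u^k]}}.
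$$

By induction, $B_k=R_k^{\rm T}R_k$. Put $M_k=R_kQ^{-1}R_k^{\rm T}-I$. From $P_kR_ku^k=0$ we get $M_{k+1}=P_kM_kP_k$, and so

$$
\|M_{k+1}\|_F^2\le\|M_k\|_F^2-\|M_ka^k\|^2 .
$$

On the other hand, $\|M_k\|_F^2=\operatorname{tr}\big((Q^{-1}B_k)^2\big)-2\operatorname{tr}(Q^{-1}B_k)+r$ is a continuous function of $B_k$. It is therefore constant in $k$, which gives $M_ka^k=0$ and $M_k=M_0$ for all $k$.

Consequently $M_0R_{k+1}=M_0R_k$, and $M_0R_0u^k=M_0R_ku^k=0$ for all $k$. Hence $M_0R_0=0$, and $M_0=0$. We have shown that $R_kQ^{-1}R_k^{\rm T}=I$ for all $k$.

This identity implies that $S$ is the $Q$-orthogonal direct sum of $V_k=\operatorname{im}(Q^{-1}R_k^{\rm T})$ and $\ker R_k$, that $Q$ is positive definite on $V_k$, and that $(B_k-Q)V_k=\{0\}$. On $\ker R_k$ the form $Q$ is nondegenerate. It is also nonpositive there, because $B_k\succeq zQ$. So it is negative definite on $\ker R_k$, where $B_k-Q$ coincides with $-Q$. $\square$

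The third lemma uses the optimality conditions of the subproblems, and it is the source of the threshold $\nu\le1$. Condition (2.1) holds, in particular, when the points $p^k$ are SQP iterates for minimizing $Q[\cdot]/2$ over a convex cone.

**LEMMA 2.3.** *Let $p^k\in S$ and $d^k=p^k-p^{k+1}$ satisfy $Q[p^k]>0$ and $Q[d^k]>0$ for all $k\ge0$. Let $B_k\succeq0$ and $B_{k+1}=\mathcal U(B_k,d^k,Qd^k)$, and let each $B_k-Q$ be positive semidefinite of rank at most one. Suppose that*

$$
\langle Qp^k-B_kd^k,p^i\rangle\ge0\quad\forall\,i,k,\qquad\text{with equality for }i=k+1. \tag{2.1}
$$

*Then the numbers $\theta_k=Q[p^{k+1}]/B_k[p^{k+1}]$ are strictly increasing.*

*Proof.* Write $B_k[v]=Q[v]+\ell_k(v)^2$ with a linear function $\ell_k$. Then (2.1) becomes

$$
\ell_k(p^k)\,\ell_k(p^i)\le\langle B_kp^{k+1},p^i\rangle,\qquad\text{with equality for }i=k+1. \tag{2.2}
$$

In particular, $\ell_k(p^k)\ell_k(p^{k+1})=B_k[p^{k+1}]>\ell_k(p^{k+1})^2$. We can thus fix the sign of each $\ell_k$ so that $0<\ell_k(p^{k+1})<\ell_k(p^k)$, and then

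$$
1-\theta_k=\frac{\ell_k(p^{k+1})^2}{B_k[p^{k+1}]}=\frac{\ell_k(p^{k+1})}{\ell_k(p^k)}\in(0,1). \tag{2.3}
$$

Fix $k$, and write $\ell=\ell_k$ and $B_k=R^{\rm T}R$. Set

$$
w=\frac{Rp^{k+1}}{\ell(p^k)},\qquad a=\frac{Rd^k}{\|Rd^k\|},\qquad\alpha=\frac{\ell(d^k)}{\|Rd^k\|},\qquad\beta=\langle w,a\rangle .
$$

By (2.2) and (2.3), $\|w\|^2=1-\theta_k$, and $\ell(p^i)\le\langle w,Rp^i\rangle$ with equality for $i=k+1$. Subtracting this equality from the inequality for $i=k$ gives $\alpha\le\beta$. Thus

$$
0<\alpha\le\beta,\qquad\beta^2\le1-\theta_k<1. \tag{2.4}
$$

Decompose $Rv=\varphi(v)a+\psi(v)$ with $\psi(v)\perp a$. Then $Q[v]=\varphi(v)^2+\|\psi(v)\|^2-\ell(v)^2$. Apply the Lorentz transformation

$$
\varphi^+=\frac{\varphi-\alpha\ell}{\sqrt{1-\alpha^2}},\qquad\ell^+=\frac{\ell-\alpha\varphi}{\sqrt{1-\alpha^2}},
$$

which preserves $\varphi^2-\ell^2$. Since $\langle Qd^k,v\rangle/\sqrt{Q[d^k]}=\varphi^+(v)$, formula (1.8) gives

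$$
B_{k+1}[v]=\|\psi(v)\|^2+\varphi^+(v)^2=Q[v]+\ell^+(v)^2. \tag{2.5}
$$

Hence $\ell_{k+1}=\pm\ell^+$. The sign is plus, because (2.3) and (2.4) imply

$$
\sqrt{1-\alpha^2}\;\ell^+(p^{k+1})=\ell(p^k)(1-\theta_k-\alpha\beta)\ge0 .
$$

Now take $v=p^{k+2}$. In the new coordinates, the inequality $\ell(v)\le\langle w,Rv\rangle$ reads

$$
(1-\alpha\beta)\,\ell^+(v)\le(\beta-\alpha)\,\varphi^+(v)+\sqrt{1-\alpha^2}\,\langle w-\beta a,\psi(v)\rangle .
$$

The left-hand side is positive. Square, apply the Cauchy–Schwarz inequality, and use (2.5) and (2.3) for the index $k+1$:

$$
\begin{aligned}
(1-\alpha\beta)^2(1-\theta_{k+1})&\le(\beta-\alpha)^2+(1-\alpha^2)(1-\theta_k-\beta^2)\\
&=(1-\alpha\beta)^2-(1-\alpha^2)\theta_k .
\end{aligned}
$$

Since $0<1-\alpha\beta\le1-\alpha^2$, we obtain $\theta_{k+1}\ge\theta_k/(1-\alpha^2)>\theta_k$. $\square$

## 3. R-superlinear convergence with at most one negative eigenvalue.

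We return to problem (1.1) and fix $\gamma>0$. By a *run of length $K$* we mean $K$ iterations of (1.3)–(1.5) in which $s^k\ne0$ and (1.6) holds for all $k<K$. For such a run we write

$$
e_k=\|x^k-\bar x\|,\qquad u^k=s^k/\|s^k\|,\qquad b^k=H_ku^k,
$$

$$
\delta_k=e_k+e_{k+1}+\|(\lambda^{k+1}-\bar\lambda,\ \mu^{k+1}-\bar\mu)\|.
$$

Note that $e_k>0$ for $k<K$, since $x^k=\bar x$ implies $s^k=0$. We first study runs satisfying

$$
\delta_k\le\varepsilon/(k+2)^2\qquad\forall\,k<K. \tag{3.1}
$$

It is important that $\varepsilon$ in the next lemma does not depend on $H_0$.

**LEMMA 3.1.** *There exists $\varepsilon>0$ with the following property. For each positive definite $H_0$ there are $z,c>0$ such that every run with initial matrix $H_0$ that satisfies (3.1) also satisfies*

$$
H_k\succeq zQ,\qquad\|H_k\|+\sum_{i<k}\|b^i\|\le c(k+1)\qquad\forall\,k\le K, \tag{3.2}
$$

$$
\langle b^k,u^k\rangle\ge z\gamma/2,\qquad e_{k+1}\le c(1+\|b^k\|)e_k\qquad\forall\,k<K. \tag{3.3}
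$$

*Proof.* We have $y^k=G_ks^k$, where $G_k$ is the average of $\frac{\partial^2L}{\partial x^2}(\cdot,\lambda^{k+1},\mu^{k+1})$ over $[x^k,x^{k+1}]$. Since $\|G_k-Q\|=O(\delta_k)$, for small $\varepsilon$ we have

$$
\|G_k-Q\|\le\frac{\gamma}{16(k+2)^2}.
$$

Put $\eta_k=\gamma/(4k+4)$, and choose $z\in(0,1/2]$ with $H_0\succeq z(Q+\eta_0I)$. Suppose that $H_k\succeq z(Q+\eta_kI)$. Apply Lemma 2.1 with $G=G_k$ and $\eta=\eta_k-\|G_k-Q\|>0$. As $F$ is Lipschitz-continuous with constant one,

$$
H_{k+1}\succeq z\big(Q+(F(\eta_k)-2\|G_k-Q\|)I\big).
$$

Moreover,

$$
F(\eta_k)-\eta_{k+1}=\frac{\gamma}{4k+6}-\frac{\gamma}{4k+8}\ge\frac{\gamma}{8(k+2)^2}.
$$

By induction, $H_k\succeq z(Q+\eta_kI)$ for all $k\le K$. Since $Q[u^k]\ge\gamma/2$, this proves the first relations in (3.2) and (3.3).

The second relation in (3.2) follows from the usual trace estimate (see [6]):

$$
\operatorname{tr}H_{k+1}=\operatorname{tr}H_k-\frac{\|b^k\|^2}{\langle b^k,u^k\rangle}+\frac{\|G_ku^k\|^2}{G_k[u^k]}\le\operatorname{tr}H_k-\|b^k\|+\frac{(\|Q\|+\gamma)^2}{\gamma}.
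$$

It remains to bound $e_{k+1}$. For small $\varepsilon$, the set $J_k=\{i\mid\mu_i^{k+1}>0\}$ satisfies $A_+\subset J_k\subset A$. Put

$$
r^k=(h'(\bar x))^{\rm T}(\lambda^{k+1}-\bar\lambda)+(g'(\bar x))^{\rm T}(\mu^{k+1}-\bar\mu),\qquad\Delta_k=e_k(e_k+e_{k+1}).
$$

Expanding the optimality system of (1.3) around $\bar x$ gives

$$
r^k+Q(x^k-\bar x)+H_ks^k=O(\delta_ke_k), \tag{3.4}
$$

$$
\begin{gathered}
h'(\bar x)(x^{k+1}-\bar x)=O(\Delta_k),\qquad g'_{J_k}(\bar x)(x^{k+1}-\bar x)=O(\Delta_k),\\
g'_A(\bar x)(x^{k+1}-\bar x)\le O(\Delta_k).
\end{gathered}\tag{3.5}
$$

The vector $\mu^{k+1}-\bar\mu$ vanishes outside $J_k$, so $\langle r^k,x^{k+1}-\bar x\rangle=O(\Delta_k)$. Multiplying (3.4) by $x^{k+1}-\bar x=s^k+(x^k-\bar x)$, we obtain

$$
\tfrac12z\gamma\|s^k\|^2\le H_k[s^k]\le\|b^k\|\,\|s^k\|\,e_k+O\big(e_k(e_k+\|s^k\|)\big).
$$

Hence $\|s^k\|=O((1+\|b^k\|)e_k)$, which completes the proof of (3.3). $\square$

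From now on $\varepsilon$ is the number given by Lemma 3.1.

We need two standard facts about Borel probability measures on a complete separable metric space. By Prokhorov's theorem, a tight sequence of such measures has a weakly convergent subsequence [1]. By Poincaré's recurrence theorem, if such a measure is invariant under a continuous map $\mathcal T$, then almost every point $\omega$ satisfies $\mathcal T^{k_j}\omega\to\omega$ for some $k_j\to\infty$. For the latter, and for the Krylov–Bogolyubov averaging used in Step 1 below, see [14, Chapter 4].

**PROPOSITION 3.2.** *Let SOSC (1.2) hold, and let $\nu\le1$. For each positive definite $H_0$ and each $q\in(0,1)$ there exists $M$ such that*

$$
e_K\le Mq^Ke_0
$$

*for every run, of any length $K$, that has initial matrix $H_0$ and satisfies (3.1).*

*Proof.* By Lemma 3.1, $e_K/e_0$ is bounded over all such runs of bounded length. If the assertion is false, there is therefore a sequence of these runs with $K\to\infty$ and $e_K\ge q^Ke_0$.

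*Step 1: a recurrent limit.* For each of these runs define

$$
\xi^k=\frac{x^k-\bar x}{e_k},\qquad\rho_k=\frac{e_{k+1}}{e_k},\qquad\omega_k=(\xi^k,u^k,b^k,\log\rho_k)\in\mathbf R^{3n+1}
$$

for $k<K$, and put $\omega_k=0$ for $k\ge K$. By Lemma 3.1, the sum of the positive parts of $\log\rho_k$ is $O(K)$. Since $\sum_{k<K}\log\rho_k\ge K\log q$, the same holds for the negative parts. Together with (3.2), this gives

$$
\sum_k\|\omega_k\|\le c_1K,
$$

with $c_1$ independent of the run.

Let $\Omega$ be the space of sequences in $\mathbf R^{3n+1}$ with the product topology, and let $\mathcal T$ be the left shift. To each run assign the probability measure that puts mass $1/K$ at each of the shifted sequences $(\omega_{\kappa+k})_{k\ge0}$, $0\le\kappa<K$. For any $\eta>0$, Markov's inequality shows that the compact set

$$
\{\omega\in\Omega\mid\|\omega_k\|\le2^{k+1}c_1/\eta\ \ \forall\,k\}
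$$

has measure at least $1-\eta$. So these measures are tight, and a subsequence converges weakly. The limit is $\mathcal T$-invariant, because shifting changes each measure by at most $2/K$ in total variation. Choose a point $\omega$ in its support such that

$$
\mathcal T^{k_j}\omega\to\omega\quad\text{for some }k_j\to\infty. \tag{3.6}
$$

In the rest of the proof, $\xi^k,u^k,b^k$, and $\rho_k>0$ refer to this point $\omega$.

Every open neighborhood of $\omega$ has positive limit measure. It therefore contains a fixed positive fraction of the shifts of every sufficiently late run in the subsequence. Hence we can select runs and shifts $\kappa$, with $\kappa\to\infty$ and $K-\kappa\to\infty$, whose shifted sequences converge to $\omega$. A tilde will mark the quantities of these shifted runs; for example, $\tilde H_k=H_{\kappa+k}$. By (3.1), $\tilde\delta_k\to0$ and $\tilde G_k\to Q$ for each fixed $k$. In particular,

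$$
Q[u^k]\ge\gamma,\qquad\langle b^k,u^k\rangle\ge z\gamma/2. \tag{3.7}
$$

*Step 2: the limiting optimality conditions.* Put $\sigma_k=\|\rho_k\xi^{k+1}-\xi^k\|$, the limit of $\|\tilde s^k\|/\tilde e_k$. Then $\rho_k\xi^{k+1}-\xi^k=\sigma_ku^k$.

Fix $k$, and pass to a subsequence on which $\tilde J_k$ is a fixed set $J$. Dividing (3.5) by $\tilde e_k$ and taking limits shows that $\xi^{k+1}\in C$ and $g'_J(\bar x)\xi^{k+1}=0$. By (3.4), the vector $-(Q\xi^k+\sigma_kb^k)$ is the limit of $\tilde r^k/\tilde e_k$. It thus belongs to the closed polyhedral cone

$$
\operatorname{im}(h'(\bar x))^{\rm T}+\operatorname{im}(g'_{A_+}(\bar x))^{\rm T}+\operatorname{cone}\{g_i'(\bar x)\mid i\in J\setminus A_+\}.
$$

It follows that

$$
\langle Q\xi^k+\sigma_kb^k,v\rangle\ge0\quad\forall\,v\in C,\qquad\text{with equality for }v=\xi^{k+1}. \tag{3.8}
$$

By (3.6), $\xi^0\in C$ as well. Also $\sigma_k>0$, since otherwise $\xi^{k+1}=\xi^k$ and (3.8) gives $Q[\xi^k]=0$, contrary to SOSC. Consequently

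$$
S=\operatorname{span}\{u^k\mid k\ge0\}\subset\operatorname{span}C .
$$

The operator $Q_S$ that represents the form $Q$ on $S$ has at most one negative eigenvalue.

*Step 3: the limiting matrices.* The matrices $\tilde H_k$ may be unbounded, but their increments converge:

$$
\tilde H_{k+1}-\tilde H_k\to\frac{Qu^k(Qu^k)^{\rm T}}{Q[u^k]}-\frac{b^k(b^k)^{\rm T}}{\langle b^k,u^k\rangle}. \tag{3.9}
$$

Hence, for all $k$ and $i$, the vectors $\tilde H_k\tilde u^i=\tilde b^i+(\tilde H_k-\tilde H_i)\tilde u^i$ have a limit $b^{k,i}$, and $\langle b^{k,i},u^{i'}\rangle=\langle b^{k,i'},u^i\rangle$. Define a symmetric operator $B_k$ on $S$ by

$$
\langle B_ku^i,u^{i'}\rangle=\langle b^{k,i},u^{i'}\rangle .
$$

This definition is consistent. Indeed, the right-hand side respects every linear relation among the vectors $u^{i'}$, and by symmetry it does so in the index $i$ too.

For any finite linear combination, $B_k[\sum t_iu^i]=\lim\tilde H_k[\sum t_i\tilde u^i]$. Thus $B_k\succeq0$ and $B_k\succeq zQ_S$. Moreover, $B_ku^k$ is the projection of $b^k$ onto $S$, and so (3.9) gives $B_{k+1}=\mathcal U(B_k,u^k,Q_Su^k)$.

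By (3.7) and (3.9), for $i\ge0$ the vector $b^{k,k+i}$ is a continuous function of $\omega_k,\dots,\omega_{k+i}$, and this function does not depend on $k$. Therefore (3.6) implies

$$
u^{k_j+i}\to u^i,\qquad\langle B_{k_j}u^{k_j+i},u^{k_j+i'}\rangle\to\langle B_0u^i,u^{i'}\rangle .
$$

Applying this to a basis of $S$ chosen among the $u^i$, we obtain $B_{k_j}\to B_0$. By Lemma 2.2, each $B_k-Q_S$ is positive semidefinite and has rank at most one.

*Step 4: the contradiction.* Put $p^0=\xi^0$, $p^k=\rho_0\cdots\rho_{k-1}\xi^k$, and

$$
d^k=p^k-p^{k+1}=-\|p^k\|\sigma_ku^k\in S .
$$

We first show that $p^k\in S$. Using $v=p^k$ and $v=p^{k+1}$ in (3.8) gives $\langle Qp^k,d^k\rangle\ge B_k[d^k]\ge Q[d^k]$. Hence

$$
0<Q[p^{k+1}]\le Q[p^k]-Q[d^k]<Q[p^k].
$$

The ratios $Q[p^{k+1}]/Q[p^k]=\rho_k^2Q[\xi^{k+1}]/Q[\xi^k]$ are thus less than one. By (3.6), along $k_j$ they converge to their value at $k=0$. So $Q[p^k]\to0$, and SOSC gives $p^k\to0$. Therefore $p^k=\sum_{i\ge k}d^i\in S$.

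Now (3.8) implies (2.1) on $S$. By Lemma 2.3, the numbers $\theta_k=Q[\xi^{k+1}]/B_k[\xi^{k+1}]$ are strictly increasing. But (3.6) and $B_{k_j}\to B_0$ imply $\theta_{k_j}\to\theta_0$, a contradiction. $\square$

As in [10], no constraint qualification is needed once primal-dual convergence is given, although here we require a mild rate.

**THEOREM 3.3.** *Let $(\bar\lambda,\bar\mu)$ be a multiplier at $\bar x$ satisfying SOSC (1.2), and let $\nu\le1$. Let an infinite sequence be generated by (1.3)–(1.5) with positive definite matrices $H_k$. Suppose that (1.6) holds for all large $k$ and that*

$$
\|(x^k-\bar x,\ \lambda^k-\bar\lambda,\ \mu^k-\bar\mu)\|=o(k^{-2}).
$$

*Then $\{x^k\}$ converges to $\bar x$ R-superlinearly.*

*Proof.* For $k_0$ large enough, the iterations starting from $k_0$ form runs of every length that satisfy (3.1). Proposition 3.2, with initial matrix $H_{k_0}$, gives $\limsup e_k^{1/k}\le q$ for every $q\in(0,1)$. $\square$

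When the multiplier is unique, convergence can be proved rather than assumed. For this we need an estimate for a single subproblem.

**LEMMA 3.4.** *Let the multiplier at $\bar x$ be unique and satisfy SOSC (1.2), and let $z>0$. There exist $c_0,\varepsilon_0>0$ with the following property. If $H_k$ is positive definite, $H_k\succeq zQ$, and $(1+\|H_k\|)^2e_k\le\varepsilon_0$, then (1.3) has a unique solution, and for any associated multiplier*

$$
\delta_k\le c_0(1+\|H_k\|)^2e_k .
$$

*Proof.* Write $e=e_k$ and $H=H_k$. Uniqueness of the multiplier implies the Mangasarian–Fromovitz condition [12]: $h'(\bar x)$ is surjective, and some $\bar\xi\in\ker h'(\bar x)$ satisfies $g_A'(\bar x)\bar\xi<0$. The point $\bar x$ violates the constraints of (1.3) by $O(e^2)$. Adding a large fixed multiple of $e^2\bar\xi$ and then correcting the equalities gives a feasible point $\hat x=\bar x+O(e^2)$. So (1.3) has a unique solution.

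Up to a constant, the objective of (1.3) is

$$
\Phi(x)=\langle f'(x^k),x-\bar x\rangle+\tfrac12H[x-x^k].
$$

Let $x=\bar x+d$ be feasible in (1.3), with $\|d\|\le1$. Put $\Delta=e(e+\|d\|)$ and $\sigma=\|g'_{A_+}(\bar x)d\|$. As in (3.5), $h'(\bar x)d=O(\Delta)$ and $g_A'(\bar x)d\le O(\Delta)$. Stationarity of $\bar x$ and Hoffman's error bound for linear systems then give

$$
\langle f'(x^k),d\rangle\ge c_1\sigma-O(\Delta),\qquad\operatorname{dist}(d,C)=O(\sigma+\Delta),
$$

with $c_1>0$. By SOSC, for some $c_2>0$,

$$
\tfrac12H[x-x^k]\ge\tfrac z2Q[d]-O(\Delta)\ge2c_2\|d\|^2-O(\sigma\|d\|+\Delta).
$$

Hence there is a fixed $r>0$ such that $\Phi(x)\ge c_2\|d\|^2-O(e^2)$ whenever $\|d\|\le r$.

On the segment $[\hat x,x^{k+1}]$, convexity gives $\Phi\le\Phi(\hat x)=O((1+\|H\|)e^2)$. So each point of this segment within distance $r$ of $\bar x$ is within distance $O((1+\|H\|)^{1/2}e)$ of $\bar x$. For small $\varepsilon_0$ the latter distance is less than $r$. By connectedness,

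$$
e_{k+1}=O\big((1+\|H\|)^{1/2}e\big).
$$

In particular, $\mu_i^{k+1}=0$ for $i\notin A$. Hoffman's bound for the linear system that defines the unique multiplier now yields

$$
\begin{aligned}
\|(\lambda^{k+1}-\bar\lambda,\mu^{k+1}-\bar\mu)\|&=O\Big(\Big\|\frac{\partial L}{\partial x}(\bar x,\lambda^{k+1},\mu^{k+1})\Big\|\Big)\\
&=O\big(\|Hs^k\|+e+e\|(\lambda^{k+1}-\bar\lambda,\mu^{k+1}-\bar\mu)\|\big).
\end{aligned}
$$

For small $\varepsilon_0$ the last term is absorbed by the left-hand side, and the assertion follows. $\square$

**THEOREM 3.5.** *Let the multiplier $(\bar\lambda,\bar\mu)$ at $\bar x$ be unique and satisfy SOSC (1.2), and let $\nu\le1$. For each positive definite $H_0$ and each $\gamma>0$ there exists $\delta>0$ such that the following holds whenever $\|x^0-\bar x\|\le\delta$.*

*Subproblem (1.3) is solvable as long as (1.6) has held at the preceding iterations. If (1.6) holds at every iteration, then the method either stops at $\bar x$ or converges R-superlinearly. More precisely, for each $q\in(0,1)$ there exists $M_q$, independent of $x^0$, such that all iterates with $k\ge1$ satisfy*

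$$
\|(x^k-\bar x,\ \lambda^k-\bar\lambda,\ \mu^k-\bar\mu)\|\le M_q\,q^k\,\|x^0-\bar x\|.
$$

*Proof.* Suppose that the first $K\ge0$ iterations form a run satisfying (3.1). By Lemma 3.1 and Proposition 3.2 with $q=1/2$,

$$
H_K\succeq zQ,\qquad\|H_K\|\le c(K+1),\qquad e_K\le M2^{-K}\delta .
$$

If $\delta$ is small enough, independently of $K$, then Lemma 3.4 applies and gives

$$
\delta_K\le c_0\big(1+c(K+1)\big)^2e_K\le\varepsilon/(K+2)^2. \tag{3.10}
$$

If $s^K=0$, then $(x^K,\lambda^{K+1},\mu^{K+1})$ solves the Karush–Kuhn–Tucker system of (1.1) and lies within $O(\delta)$ of $(\bar x,\bar\lambda,\bar\mu)$. Under SOSC, the distance to $\bar x$ is locally bounded by a multiple of the residual of this system [10, Theorem 2.3]. Hence $x^K=\bar x$.

If $s^K\ne0$ and (1.6) holds, we have a run of length $K+1$ satisfying (3.1), and the induction continues. The final estimate follows from the first inequality in (3.10) and Proposition 3.2 applied with $q/2$. $\square$

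*Remark 3.1.* Under SOSC, $\nu\le\max\{|A_0|-1,0\}$. Indeed, the subspace $C_0=C\cap(-C)$ has codimension at most $|A_0|$ in $\operatorname{span}C$. If $C=C_0$, then $\nu=0$. Otherwise, for $\xi\in C\setminus C_0$, the subspace $C_0+\mathbf R\xi$ lies in $C\cup(-C)$, and so $Q$ is positive definite on it. The same argument gives $\nu\le n-1$. Thus the hypothesis $\nu\le1$ holds automatically if $|A_0|\le2$ or $n\le2$.

*Remark 3.2.* For affine constraints and under SOSC, condition (1.6) is necessary for primal Q-superlinear convergence of a sequence converging to $(\bar x,\bar\lambda,\bar\mu)$. In that case $x^k-\bar x\in C$ for large $k$, and $s^k=-(x^k-\bar x)+o(e_k)$. So (1.6) holds for some $\gamma>0$ and all large $k$.

## 4. Sharpness of the results.

### 4.1. Linear convergence with two negative eigenvalues.

Cyclic constructions were used by Dai [8] and Mascarenhas [15] to show that unconstrained BFGS can fail to converge globally on nonconvex functions. Diehl, Jarre, and Vogelbusch [9] showed that convex subproblems can destroy superlinear convergence under nonpolyhedral conic constraints. The construction below is also cyclic, but the objective is quadratic, the constraints are linear, and the iterates converge to the unique solution.

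Let

$$
\hat v^j=\Big(1,\cos\frac{2\pi j}5,\sin\frac{2\pi j}5\Big),\qquad\hat Q=\tfrac17\operatorname{diag}(8,-1,-1),
$$

with indices taken modulo 5. We consider the problem

$$
\text{minimize }\tfrac12Q[x]\quad\text{subject to }x\in\operatorname{cone}\{v^0,\dots,v^4\} \tag{4.1}
$$

in two versions:

(a) $n=3$, $v^j=\hat v^j$, and $Q=\hat Q$. The cone is described by its five facet inequalities.

(b) $n=5$, the $v^j$ are the coordinate vectors, and $Q_{ij}=\langle\hat Q\hat v^i,\hat v^j\rangle$. The constraints are $x\ge0$.

In both versions $Q=P^{\rm T}\hat QP$, where $P:\mathbf R^n\to\mathbf R^3$ is surjective and $Pv^j=\hat v^j$. So $Q$ has one positive and two negative eigenvalues. The numbers $\Gamma_{ij}=\langle Qv^i,v^j\rangle$ equal $1$, $\alpha$, or $\beta$ when $i-j$ is $0$, $\pm1$, or $\pm2$, respectively, where now

$$
\alpha=\frac{8-\cos(2\pi/5)}7=1.0987\ldots,\qquad\beta=\frac{8-\cos(4\pi/5)}7=1.2584\ldots>\alpha^2 .
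$$

Since all $\Gamma_{ij}\ge1$, the point $\bar x=0$ is the unique solution and satisfies SOSC. The critical cone $C$ is the feasible set, and $\nu=2$. The only multiplier is zero, because $C$ has nonempty interior. In version (b) the constraint gradients are linearly independent.

**THEOREM 4.1.** *For either version of (4.1), there is a nonempty relatively open set of pairs $(x^0,H_0)$, with $x^0\in C$ and $H_0$ positive definite, for which (1.3)–(1.5) generates an infinite sequence satisfying*

$$
0.3\,\|x^k\|<\|x^{k+1}\|<0.4\,\|x^k\|\qquad\forall\,k .
$$

*This set is invariant under positive scaling of $x^0$. Along these sequences:*

(i) *the matrices $H_k$ are bounded, and (1.6) holds with $\gamma=0.1$;*

(ii) *$\langle y^k,s^k\rangle>0.2\,H_k[s^k]$, so Powell's damping is inactive;*

(iii) *the unit step satisfies the Armijo condition with any constant in $(0,1/2]$, and it minimizes the objective on the feasible part of the ray $x^k+\mathbf R_+s^k$.*

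*Proof.* Let $\mathcal I=[0.3,0.4]$. We consider iterates of the form

$$
x^k=\tau_kv^k,\qquad H_k=\frac{Qd^k(Qd^k)^{\rm T}}{Q[d^k]}+N_k,\qquad d^k=v^{k-1}-t_kv^k, \tag{4.2}
$$

where $\tau_k>0$, $t_k\in\mathcal I$, and $N_k\succeq0$. For $t_k,t_{k+1}\in\mathcal I$ we have $\|d^k\|^2\le2$ and

$$
\begin{gathered}
Q[d^k]=1-2\alpha t_k+t_k^2\in[0.28,0.44],\\
\langle Qd^k,d^{k+1}\rangle=\alpha-t_k-t_{k+1}(\beta-\alpha t_k)\ge0.3 .
\end{gathered}\tag{4.3}
$$

*Step 1: one iteration.* By homogeneity we may take $\tau_k=1$. Write $t=t_k$. The gradient of the objective of (1.3) at $\rho v^{k+1}$ is

$$
w=Qv^k+H_k(\rho v^{k+1}-v^k).
$$

Choose $\rho$ so that $\langle w,v^{k+1}\rangle=0$.

First let $N_k=0$. Then $w=Qv^k-\chi Qd^k$, where $\chi=\langle Qd^k,v^k-\rho v^{k+1}\rangle/Q[d^k]$. The equation for $\rho$ gives

$$
\chi=\frac{\alpha}{\beta-\alpha t},\qquad\rho=T(t):=\frac{\alpha(\beta-1)-(\beta-\alpha^2)t}{(\beta-\alpha t)^2},
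$$

and consequently

$$
\langle w,v^j\rangle=\frac{\beta\Gamma_{kj}-\alpha\Gamma_{k-1,j}}{\beta-\alpha t}.
$$

For $j=k-1,\,k,\,k+2,\,k+3$, the numerators are

$$
\alpha(\beta-1),\qquad\beta-\alpha^2,\qquad\beta(\beta-\alpha),\qquad\beta^2-\alpha^2,
$$

and all are positive. The function $T$ is increasing on $\mathcal I$, with $T(0.3)>0.311$ and $T(0.4)<0.393$. Also, $H_k[v^k-\rho v^{k+1}]=\chi^2Q[d^k]<1$.

By continuity and compactness, there is $\eta>0$ such that, for all $t\in\mathcal I$ and $\|N_k\|\le\eta$,

$$
\rho\in(0.3,0.4),\qquad\langle w,v^j\rangle>0\ \ (j\ne k+1),\qquad H_k[v^k-\rho v^{k+1}]<1. \tag{4.4}
$$

If $H_k$ is positive definite, $\rho v^{k+1}$ is then the unique solution of (1.3). Thus $s^k=-\tau_kd^{k+1}$ with $t_{k+1}=\rho$. By (1.8), the next iterate again has the form (4.2), with

$$
N_{k+1}[v]=\min_{c\in\mathbf R}H_k[v-cd^{k+1}]. \tag{4.5}
$$

*Step 2: the matrices $N_k$ stay small.* We claim that $K$ iterations of this kind give $\|N_K\|\le M\|N_0\|$, where $M\ge1$ is independent of $K$ and of $t_0,\dots,t_K\in\mathcal I$.

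Given $\zeta^K\in\mathbf R^n$, define $\zeta^k=\zeta^{k+1}-c_kd^{k+1}$ for $k=K-1,\dots,0$, choosing $c_k$ so that $\langle Qd^k,\zeta^k\rangle=0$. This is possible by (4.3). By (4.5) and (4.2),

$$
N_{k+1}[\zeta^{k+1}]\le H_k[\zeta^k]=N_k[\zeta^k].
$$

So $N_K[\zeta^K]\le\|N_0\|\,\|\zeta^0\|^2$, and it suffices to prove that $\sum_k|c_k|=O(\|\zeta^K\|)$.

For $k<K$ put $W_k=-Q[\zeta^k]$. These numbers are nonnegative, because $Q$ has only one positive eigenvalue and $\zeta^k$ is $Q$-orthogonal to $d^k$. Clearly $c_{K-1}^2+W_{K-1}=O(\|\zeta^K\|^2)$, and

$$
W_{k+1}-W_k=c_k^2\,Q[d^{k+1}],\qquad k\le K-2. \tag{4.6}
$$

The vectors $Pd^{k-1},Pd^k,Pd^{k+1}$ are linearly independent. To see this, note that up to a factor the only linear relation among $\hat v^{k-2},\dots,\hat v^{k+1}$ has coefficients $(1,-\phi,\phi,-1)$, where $\phi=(1+\sqrt5)/2$. A nontrivial relation $a_1Pd^{k-1}+a_2Pd^k+a_3Pd^{k+1}=0$ could thus be scaled so that

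$$
a_1=1,\qquad a_2=t_{k-1}-\phi<0,\qquad a_3=\phi+a_2t_k<\phi,\qquad a_3t_{k+1}=1 .
$$

This is impossible for $t_{k+1}\in\mathcal I$.

For $1\le k\le K-2$, the $Q$-products of $\zeta^{k+1}$ with $d^{k-1}$, $d^k$, and $d^{k+1}$ are all $O(|c_{k-1}|+|c_k|)$. By the independence just proved and compactness of $\mathcal I$, the same bound holds for $\|P\zeta^{k+1}\|$. With (4.6), this gives

$$
W_{k+1}\le M'(W_{k+1}-W_{k-1})
$$

for a constant $M'>1$. So $W_k$ decays geometrically as $k$ decreases from $K-1$. Since $c_k^2=O(W_{k+1})$ by (4.6), the claim follows.

*Step 3: conclusion.* Start from (4.2) with $\tau_0=1$, any $t_0\in\mathcal I$, and $N_0=\eta'I$, where $0<\eta'<\eta/M^2$. By induction, Steps 1 and 2 apply at every iteration. The vectors $v^j$ have equal norms, so $\|x^{k+1}\|/\|x^k\|=t_{k+1}\in(0.3,0.4)$. Assertions (i) and (ii) follow from (4.2)–(4.4).

For (iii), the derivatives of the objective along $s^k$ at $x^k$ and at $x^{k+1}$ are

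$$
\tau_k^2(\alpha t_{k+1}-1)<0\qquad\text{and}\qquad\tau_k^2t_{k+1}(t_{k+1}-\alpha)<0 .
$$

The change in the objective is their mean, which gives the Armijo condition. The objective decreases along the whole step. Longer steps are infeasible, since $x^{k+1}$ lies on an extreme ray of $C$ that does not contain $x^k$.

Finally, perturb $(x^0,H_0)$ slightly, keeping $x^0$ feasible. The inequalities in (4.4) are strict, so $x^1$ and $x^2$ remain on the rays of $v^1$ and $v^2$, and the stated properties persist for the first two iterations. The pair $(x^2,H_2)$ then has the form (4.2) with $\|N_2\|<\eta/M$, and the induction applies from there. Scaling $x^0$ scales all the iterates and leaves the matrices unchanged. $\square$

Thus Theorems 3.3 and 3.5 both become false if $\nu\le1$ is replaced by $\nu\le2$. By Remark 3.1, the dimension $n=3$ in version (a) is the smallest possible.

### 4.2. Failure of the Q-rate with one negative eigenvalue.

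The following example shows that R-superlinear convergence is the right conclusion when $\nu=1$.

*Example 4.1.* Minimize

$$
f(x)=\tfrac12(x_1^2+x_2^2)+2x_1x_2+x_1x_2(x_1+x_2)\quad\text{subject to }x\ge0 .
$$

At $\bar x=0$ the constraint gradients are linearly independent, SOSC holds, and $\nu=1$. Suppose that

$$
x^k=(\tau,0),\qquad H_k=\begin{pmatrix}1&a\\a&a^2+D\end{pmatrix},\qquad a=2+\tau+\tau', \tag{4.7}
$$

where $0<\tau<\tau'$, $\tau'$ is small, and $0<D\le1/2$.

The gradient of the objective of (1.3) at $x$ is $H_kx-(0,\tau\tau')$. Therefore

$$
x^{k+1}=(0,\sigma),\qquad\sigma=\frac{\tau\tau'}{a^2+D}.
$$

We have $s^k/\tau=-(1,0)+O(\tau')$, while both $y^k/\tau$ and $H_ks^k/\tau$ equal $-(1,2)+O(\tau')$. Hence $H_{k+1}=H_k+O(\tau')$, and

$$
\det H_{k+1}=D\,\frac{\langle y^k,s^k\rangle}{H_k[s^k]}=D(1+O(\tau')).
$$

Let $\kappa=4+D+O(\tau')$ be the last diagonal entry of $H_{k+1}$. The next iterate is $x^{k+2}=(0,\sigma^+)$ with $\sigma^+=(1-1/\kappa)\sigma$. Indeed, the gradient of the new subproblem at this point has second component zero and first component $\sigma(2-2/\kappa+O(\tau'))>0$.

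By the secant equation, the second column of $H_{k+2}$ is $(2+\sigma+\sigma^+,1)$. Also, $\det H_{k+2}=\kappa^{-1}\det H_{k+1}\le D/3$. After exchanging the coordinates, we are back in (4.7), with $(\sigma^+,\sigma)$ in place of $(\tau,\tau')$ and $\sigma\le(\tau')^2/4$.

Starting from (4.7) with $k=0$, we thus obtain an R-superlinearly convergent primal-dual sequence. It satisfies (1.6) with $\gamma=1/2$ and never triggers Powell's damping. Nevertheless,

$$
\frac{\|x^{2j+2}\|}{\|x^{2j+1}\|}\to\frac34 .
$$

By [10, Theorem 4.1], the Dennis–Moré condition (1.7) fails.

## 5. Concluding remarks.

Under SOSC, uniqueness of the multiplier, and the curvature condition (1.6), BFGS SQP with unit steps converges locally and R-superlinearly if the Hessian of the Lagrangian has at most one negative eigenvalue on the span of the critical cone. Neither the number one nor the type of rate can be improved. Thus the assumptions that suffice for SQP with exact Hessians do not suffice for its BFGS version, even when every update is well defined.

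Several questions remain. Our positive results do not cover sequences in which updates are damped or skipped infinitely often. We do not know whether the rate $o(k^{-2})$ in Theorem 3.3 can be replaced by mere convergence. Finally, the threshold is exact in terms of inertia and dimension, but not in terms of weakly active constraints. Under our other assumptions two such constraints are harmless and five can cause failure, while the cases of three and four are undecided.
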